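# A sharp factor-two bound on the gain from biorthogonalization in skew-symmetric Lanczos bidiagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew-symmetric Lanczos bidiagonalization (SSLBD) process of Huang and Jia differs from ordinary Lanczos bidiagonalization (LBD) by keeping the left and right Lanczos vectors orthogonal to each other. We determine how many steps this can save. Both processes are fully reorthogonalized. Their errors are modeled by a perturbation of relative size $\epsilon$, which is skew-symmetric for SSLBD and arbitrary for LBD. Accuracy is the angle between the search subspace and the desired eigenplanes.

Suppose that the starting vector has a component of length at least $a>0$ in every eigenplane, and that the tolerance lies between $8\epsilon/g$ and $a^2/8$, where $g$ is the gap of the desired squared singular values. Then, for every skew-symmetric matrix of even order, the worst-case step counts satisfy $N_{\rm LBD}\le 2N_{\rm SS}-1$. An explicit family attains this bound up to an additive logarithmic term, even under random errors.

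With restarts from a single vector and worst-case errors, the factor two becomes a threshold for the basis size. For each $0<\eta\le1$ and all sufficiently small $\epsilon$, we construct a matrix on which SSLBD converges with basis size $m=\Theta(\log^2(1/\epsilon))$ and LBD converges with basis size $2m-1$, both in one cycle. With basis size at most $(2-\eta)m$, LBD needs $\exp(\Omega(\eta\sqrt m))$ cycles for every choice of restart vectors.

## 1. Introduction

Every nonzero singular value of a real skew-symmetric matrix $A$ has even multiplicity. Huang and Jia [10] use this fact to compute conjugate eigenpairs of $A$ in real arithmetic by Lanczos bidiagonalization. In exact arithmetic the left and right Lanczos vectors are biorthogonal, and each double singular value is found once. Rounding errors destroy the biorthogonality even if both sets of vectors are kept orthonormal. Second copies of singular values, called ghosts, then appear and delay convergence.

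The SSLBD method of [10] prevents this by orthogonalizing each set against the other. In one experiment of [10, Section 6], a restarted LBD code needs three to five times as many matrix-vector products as SSLBD, and the authors conclude that maintaining biorthogonality is indispensable. The same device is used for matrix pairs in [9], and an earlier analogue for skew-Hamiltonian matrices is due to Mehrmann and Watkins [15]. To our knowledge, no bound on the resulting gain is known. This paper asks how large it can be.

It is tempting to answer "two", because errors split each double singular value into two. A simple count of eigenvalues does not justify this answer, since both methods normally stop long before the spectrum is exhausted. Nor can one just square the polynomial used by SSLBD. That polynomial may have an exponentially large derivative at the eigenvalues, and then neither it nor its square is small on the perturbed spectrum.

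The effect of replacing eigenvalues by tight clusters has been studied extensively.

- Greenbaum [7] showed that it describes the Lanczos process without reorthogonalization. Experiments are reported in [3, 8], and close eigenvalues are analyzed in [18].
- Musco, Musco and Sidford [16] proved that replacing eigenvalues by tiny *intervals* can increase the required polynomial degree superpolynomially.
- For clusters of two *points*, the potential theory of Kuijlaars and Beckermann [2, 12] suggests the factor two. That theory concerns limits of spectra under regularity assumptions, and gives no bound for an individual matrix.

We establish three results.

1. **A lower bound for SSLBD.** The error of LBD after $2m-1$ steps is at most the *square* of the worst-case error of SSLBD after $m$ steps, up to a factor depending on the starting vector and the attainable accuracy $O(\epsilon/g)$ (Theorem 3.2). For the tolerances specified in the abstract, SSLBD therefore needs more than half as many steps as LBD (Corollary 3.3). No assumption is made on the distribution of the unwanted eigenvalues.
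2. **Sharpness.** On an explicit family with Gaussian errors and a random starting vector, the bound is attained up to an additive logarithmic term (Theorem 4.1). This already happens when only the largest eigenpair is desired.
3. **A threshold for restarting.** For small $\epsilon$ and worst-case errors, reducing the basis of LBD from $2m-1$ to $(2-\eta)m$ vectors can raise the number of single-vector restart cycles from one to $\exp(\Omega(\eta\sqrt m))$, whatever shifts are used (Theorem 5.1).

The paper is organized as follows. Section 2 describes the error model and collects standard facts. Section 3 proves the lower bound, and Section 4 shows that it is sharp. Section 5 treats restarting, and Section 6 concludes the paper.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal K_m(H,q)=\operatorname{span}\{q,Hq,\dots,H^{m-1}q\}$.

## 2. Preliminaries

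Let $A\in\mathbb R^{n\times n}$ be skew-symmetric with $n=2\ell\ge4$, scaled so that $\|A\|=1$. As in [10, Section 2], write

$$A=\sum_{i=1}^{\ell}\sigma_i(u_iv_i^T-v_iu_i^T),\qquad 1=\sigma_1\ge\dots\ge\sigma_\ell\ge0, \tag{2.1}$$

where $u_1,v_1,\dots,u_\ell,v_\ell$ are orthonormal. Let $\Pi_i$ be the orthogonal projector onto the eigenplane $\mathcal X_i=\operatorname{span}\{u_i,v_i\}$. For a unit starting vector $q$, put

$$a_i=\|\Pi_iq\|,\qquad a=\min_i a_i,\qquad g_j=\min_{i\ne j}|\sigma_i^2-\sigma_j^2|.$$

If $q$ is uniform on the unit sphere, then $(a_1^2,\dots,a_\ell^2)$ is uniform on the simplex. Hence

$$\Pr(a^2<t/\ell^2)\le t. \tag{2.2}$$

### 2.1. The two processes and their errors

Starting from $q_1=q$, both processes compute unit vectors by

$$\beta_jp_j=\Gamma_j(Aq_j+f_j),\qquad \gamma_jq_{j+1}=\Gamma_j'(A^Tp_j+f_j'). \tag{2.3}$$

The vectors $f_j,f_j'$ represent the errors, and all other operations are exact. The processes differ only in the orthogonal projectors.

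- In LBD, $\Gamma_j$ removes the components along $p_1,\dots,p_{j-1}$, and $\Gamma_j'$ removes those along $q_1,\dots,q_j$.
- In SSLBD, each projector removes the components along *all* left and right vectors computed before it is applied.

An error-free run of LBD on a matrix $M$ generates the right subspaces

$$\mathcal V_m(M)=\mathcal K_m(M^TM,q).$$

So does SSLBD if $M$ is skew-symmetric, because its additional projections then have no effect [10, Theorem 3.1].

**Lemma 2.1.** (i) *A run of (2.3) coincides with an error-free run on $A+E$, where $\|E\|^2\le\sum_j(\|f_j\|^2+\|f_j'\|^2)$. For SSLBD, $E$ can be taken skew-symmetric.*

(ii) *Let the errors be independent $N(0,\nu^2I)$ vectors, and let $G$ have independent $N(0,1)$ entries. Then a run of LBD has the distribution of an error-free run on $A+\nu G$. For SSLBD the same holds with $(G-G^T)/\sqrt2$ in place of $G$.*

*Proof.* For LBD, consider the matrix spaces

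$$\{xq_j^T:x=\Gamma_jx\},\qquad \{p_jy^T:y=\Gamma_j'y\},\qquad j=1,2,\dots.$$

They are mutually orthogonal in the Frobenius inner product. Indeed, $(x^Tp_i)(y^Tq_j)=0$ whenever $x=\Gamma_jx$ and $y=\Gamma_i'y$: the first factor vanishes for $i<j$, and the second for $i\ge j$.

An error-free run on $A+E$ depends on $E$ only through $\Gamma_jEq_j$ and $\Gamma_j'E^Tp_j$, that is, through the projections of $E$ onto these spaces. Prescribing the projections to be $\Gamma_jf_jq_j^T$ and $p_j(\Gamma_j'f_j')^T$, and using $\|E\|\le\|E\|_F$, proves (i).

Each space is determined by the projections used before it. Conditionally on those, the next projection of $G$ is standard Gaussian on its space. This proves (ii).

For SSLBD, number the vectors $q_1,p_1,q_2,\dots$ as $w_1,w_2,w_3,\dots$. The same argument applies to the mutually orthogonal spaces $\{xw_k^T-w_kx^T:x\perp w_1,\dots,w_k\}$, with $\|E\|\le\|E\|_F/\sqrt2$ for skew-symmetric $E$. ∎

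The argument for (ii) is the familiar one for bidiagonalizing Gaussian matrices [17]. Floating-point backward error analyses of reorthogonalized LBD are given in [1, 14]. On the basis of Lemma 2.1, we model a run as an exact run on $A+E$ with $\|E\|\le\epsilon\le1$, where $E$ is arbitrary for LBD and skew-symmetric for SSLBD.

We measure accuracy by

$$\phi_{m,j}(M)=\min_{0\ne x\in\mathcal V_m(M)}\angle(x,\mathcal X_j).$$

Given $k$, $\epsilon$ and a tolerance $\tau$, let $N_{\rm LBD}$ be the least $m$ such that

$$\sin\phi_{m,j}(A+E)\le\tau\quad\text{for all } j\le k \text{ and all real } E \text{ with } \|E\|\le\epsilon.$$

Define $N_{\rm SS}$ in the same way with $E$ restricted to skew-symmetric matrices. A step of either process costs two matrix-vector products.

The analysis in [10, Section 4] uses the larger space $\mathcal V_m(A)\oplus A\mathcal V_m(A)=\mathcal K_{2m}(A,q)$. This space gives no better accuracy. For $a_j>0$, the vector $v=\Pi_jq/a_j$ spans $\Pi_j\mathcal V_m(A)$, and $A\mathcal V_m(A)$ is orthogonal to both $v$ and $\mathcal V_m(A)$. Therefore

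$$\operatorname{dist}(v,\mathcal K_{2m}(A,q))=\sin\phi_{m,j}(A). \tag{2.4}$$

### 2.2. Perturbation and interpolation

Let $M=A+E$ have singular values $s_1\ge\dots\ge s_n$. By Weyl's inequality,

$$|s_{2i-1}-\sigma_i|\le\epsilon,\qquad |s_{2i}-\sigma_i|\le\epsilon.$$

We call $s_{2i-1}^2$ and $s_{2i}^2$ *twins*. They lie within $3\epsilon$ of $\sigma_i^2$, and $\|M^TM-A^TA\|\le3\epsilon$.

Let $\widetilde\Pi_j$ be the spectral projector of $M^TM$ for the $j$th pair of twins. If $12\epsilon\le g_j$, the $\sin\Theta$ theorem [5] gives

$$\|\widetilde\Pi_j-\Pi_j\|\le\frac{3\epsilon}{g_j-3\epsilon}\le\frac{4\epsilon}{g_j}. \tag{2.5}$$

For a set $Z$ of $d+1$ real points and a real $z\notin Z$, define

$$c_y=\prod_{y'\in Z\setminus\{y\}}\frac{z-y'}{y-y'},\qquad \Lambda(Z,z)=\sum_{y\in Z}|c_y|.$$

Every polynomial $p$ of degree at most $d$ satisfies $p(z)=\sum_yc_yp(y)$. In particular, $\sum_yc_y=1$ and

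$$|p(z)|\le\Lambda(Z,z)\max_Z|p|, \tag{2.6}$$

with equality when $p(y)=\operatorname{sign}c_y$ on $Z$.

For a finite set $F$ not containing $z$, put

$$\mu_d(F,z)=\min\{\max_F|p|:\ \deg p\le d,\ p(z)=1\}.$$

This is zero if $|F|\le d$. Otherwise we have the classical formula (cf. [6])

$$\mu_d(F,z)=\max_{Z\subset F,\ |Z|=d+1}\frac1{\Lambda(Z,z)}. \tag{2.7}$$

It follows from (2.6) and Helly's theorem in the $d$-dimensional affine space of polynomials with $p(z)=1$.

## 3. A lower bound for the SSLBD method

The key step is to discard every second point of an extremal set in (2.7).

**Lemma 3.1.** *Let $Z=\{y_0,\dots,y_{2d}\}$ and $z\notin Z$. Number the points so that $1/(y_i-z)$ increases with $i$, and let $Y=\{y_0,y_2,\dots,y_{2d}\}$. Then*

$$\Lambda(Z,z)\ge2\Lambda(Y,z)^2-1\ge\Lambda(Y,z)^2. \tag{3.1}$$

*Proof.* With $w_i=1/(y_i-z)$, the coefficients for $Z$ are

$$c_{y_i}=\frac{w_i^{2d}}{\prod_{k\ne i}(w_i-w_k)}.$$

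They are positive on $Y$ and negative on $Z\setminus Y$. Since they sum to one,

$$\sum_{y\in Y}c_y=\frac{\Lambda(Z,z)+1}{2}.$$

Choose $p$ of degree at most $d$ with $|p|=1$ on $Y$ and $p(z)=\Lambda(Y,z)$. Interpolating $p^2$ on $Z$ and dropping the nonpositive terms gives

$$\Lambda(Y,z)^2=\sum_{y\in Z}c_yp(y)^2\le\sum_{y\in Y}c_y.$$

This is the first inequality. The second follows from $\Lambda(Y,z)\ge1$. ∎

Testing a quadrature formula on a nonnegative polynomial is a classical device; compare the Chebyshev–Markov–Stieltjes inequalities [19, Section 3.41]. Its use here is that $Y$ never contains two twins, so $Y$ belongs to the spectrum associated with a skew-symmetric perturbation.

**Theorem 3.2.** *Assume that $a>0$, $g_j>0$ and $\epsilon\le ag_j/16$. For every $m\ge1$ and every real $E$ with $\|E\|\le\epsilon$, there is a skew-symmetric $E'$ with $\|E'\|\le\epsilon$ such that*

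$$\sin\phi_{2m-1,j}(A+E)\le\frac{2a_j}{a^2}\tan^2\phi_{m,j}(A+E')+\frac{4\epsilon}{g_j}. \tag{3.2}$$

*If, in addition, $48m\epsilon\le g_i$ for all $i$, then*

$$\sin\phi_{2m-1,j}(A+E)\le\frac{4a_j}{a^2}\tan^2\phi_{m,j}(A)+\frac{4\epsilon}{g_j}. \tag{3.3}$$

*Proof.* Let $M=A+E$. By (2.5), $\|\widetilde\Pi_jq\|\ge3a_j/4$. Hence one of the twins $s_{2j-1}^2,s_{2j}^2$, say $z$, has a unit eigenvector $\tilde v$ of $M^TM$ with $|\tilde v^Tq|\ge a_j/2$.

Let $F$ be the set of eigenvalues of $M^TM$ outside the $j$th pair, and let $p$ attain $\mu=\mu_{2m-2}(F,z)$. The vector $x=p(M^TM)q$ lies in $\mathcal V_{2m-1}(M)$ and satisfies

$$\|\widetilde\Pi_jx\|\ge a_j/2,\qquad \|(I-\widetilde\Pi_j)x\|\le\mu.$$

By (2.5),

$$\sin\phi_{2m-1,j}(M)\le\frac{2\mu}{a_j}+\frac{4\epsilon}{g_j}. \tag{3.4}$$

If $\mu=0$, there is nothing more to prove. Otherwise, (2.7) gives a set $Z\subset F$ of $2m-1$ points with $\mu=1/\Lambda(Z,z)$. Lemma 3.1 gives a subset $Y$ of $m$ points with

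$$\mu\le\Lambda(Y,z)^{-2}. \tag{3.5}$$

Assign to each point of $Z$ one index $r$ for which it equals $s_r^2$. The ordering in Lemma 3.1 agrees with the ordering

$$2j+1,\ 2j+2,\ \dots,\ n,\ 1,\ 2,\ \dots,\ 2j-2$$

of these indices, and twins are adjacent in this list. Any two points of $Y$ are separated by another point of $Z$. Thus the points of $Y$ belong to $m$ different pairs.

Define $A'$ by (2.1) with $\sigma_i$ replaced by $\sigma_i'$, where

- $\sigma_j'=\sqrt z$;
- $\sigma_i'=\sqrt y$ if $y\in Y$ belongs to the $i$th pair;
- $\sigma_i'=\sigma_i$ otherwise.

Then $E'=A'-A$ is skew-symmetric, $\|E'\|\le\epsilon$, and $A'$ has the same eigenplanes as $A$. For $\deg p\le m-1$ and $p(z)\ne0$, (2.6) gives

$$\tan\angle\big(p(A'^TA')q,\mathcal X_j\big)=\frac{\big(\sum_{i\ne j}a_i^2\,p(\sigma_i'^2)^2\big)^{1/2}}{a_j|p(z)|}\ge\frac{a}{a_j\Lambda(Y,z)}. \tag{3.6}$$

If $p(z)=0$, the vector is orthogonal to $\mathcal X_j$. So (3.6) is a lower bound for $\tan\phi_{m,j}(A')$. Combining it with (3.4) and (3.5) proves (3.2).

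For (3.3), let $Y_0$ consist of the unperturbed values $\sigma_i^2$ corresponding to $Y$. Every difference of two points of $Y\cup\{z\}$ agrees with its unperturbed value to relative accuracy $u=1/(8m)$. Hence

$$\Lambda(Y,z)\ge\Big(\frac{1-u}{1+u}\Big)^{m-1}\Lambda(Y_0,\sigma_j^2)\ge\frac34\,\Lambda(Y_0,\sigma_j^2).$$

Now apply (3.6) to $A$ and $Y_0$, and use $2(4/3)^2<4$. ∎

**Corollary 3.3.** *Let $g=\min_{j\le k}g_j>0$, $a>0$, $\epsilon>0$, and*

$$8\epsilon/g\le\tau\le a^2/8. \tag{3.7}$$

*Then $N_{\rm SS}\le\ell$ and*

$$N_{\rm SS}\le N_{\rm LBD}\le2N_{\rm SS}-1. \tag{3.8}$$

*Proof.* Condition (3.7) implies $\epsilon\le ag/16$. For skew-symmetric $E$ the twins coincide, so $\mathcal V_\ell(A+E)$ contains $\widetilde\Pi_jq\ne0$. By (2.5), $N_{\rm SS}\le\ell$.

The first inequality in (3.8) holds by definition. For $m=N_{\rm SS}$ and $j\le k$, we have $\tan^2\phi_{m,j}(A+E')\le2\tau^2$. The right-hand side of (3.2) is then at most $4\tau^2/a^2+\tau/2\le\tau$. ∎

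The lower limit in (3.7) is a constant multiple of the perturbation bound (2.5). By (2.2), the upper limit is of order $\ell^{-2}$ for a random starting vector. For larger $\tau$, Theorem 3.2 still compares the two methods, but at different tolerances.

**Remark 1.** By (2.4), inequality (3.3) bounds from below the error of every method that extracts its approximate eigenplane from $\mathcal K_{2m}(A,q)$. Thus, under the hypotheses of (3.3), the bound cannot be avoided by working in exact arithmetic or by changing the extraction or the shifts.

**Remark 2.** Ghosts do not prevent the extraction of approximations. Suppose that $\sin\phi_{m,j}(M)\le\tau$. Some unit $x\in\mathcal V_m(M)$ then satisfies $\|(M^TM-\sigma_j^2I)x\|\le\tau+3\epsilon$. Hence some Ritz value $\theta$ satisfies $|\theta^2-\sigma_j^2|\le\tau+3\epsilon$.

Following the idea of refined extraction [11], let $\hat x$ minimize $\|(M^TM-\theta^2I)\hat x\|$ over the unit vectors of $\mathcal V_m(M)$. This residual is at most $2(\tau+3\epsilon)$, and therefore

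$$\sin\angle(\hat x,\mathcal X_j)\le(3\tau+12\epsilon)/g_j.$$

The corresponding approximate eigenplane is $\operatorname{span}\{\hat x,A\hat x\}$.

## 4. Sharpness of the factor two

The following example has an explicit spectrum, and both its errors and its starting vector are random. We use two standard facts.

First, a Gaussian $n\times n$ matrix satisfies $\Pr(\|G\|>3\sqrt n)\le e^{-n/2}$ [4].

Second, suppose that the two diagonal blocks of a symmetric matrix have spectra at distance at least $\delta>0$. Then deleting the off-diagonal blocks $C$ and $C^T$ changes each ordered eigenvalue by at most $\|C\|^2/\delta$ [13].

**Theorem 4.1.** *Let $A$ have order $n=2\ell$, with*

$$\sigma_{i+1}^2=1-\frac{i^4}{2\ell^4},\qquad i=0,\dots,\ell-1.$$

*Assume that $0<\epsilon\le10^{-4}\ell^{-6}$ and $K=\lceil\ln(\ell/\epsilon)\rceil<\ell$. Put $k=1$, $\tau=1/(500\ell^2)$ and $\nu=\epsilon/(5\sqrt n)$. Let $q$ be uniform on the unit sphere and independent of the Gaussian matrix $G$.*

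*With probability at least $0.9$, condition (3.7) holds, $\|\nu G\|\le\epsilon$, and*

$$\sin\phi_{2\ell-2-K,\,1}(A+\nu G)>\tau. \tag{4.1}$$

*On this event,*

$$2N_{\rm SS}-1-K\le N_{\rm LBD}\le2N_{\rm SS}-1. \tag{4.2}$$

*Proof.* The assumptions imply $\ell\ge30$. Every gap $g_i$ is at least $g_1=1/(2\ell^4)$, so $8\epsilon/g_1\le\tau$. By (2.2), $\tau\le a^2/8$ fails with probability at most $0.016$. Also, $E=\nu G$ satisfies $\|E\|\le\epsilon$ except with probability $e^{-\ell}$.

Put $H=(A+E)^T(A+E)$. We call its twins near $\sigma_{i+1}^2$ *group $i$*.

*Splitting of the twins.* Let $W$ be an orthonormal basis matrix of an eigenplane, and write $AW=\sigma W'$. Then

$$W^THW=\sigma^2I+\sigma\nu(C+C^T)+W^TE^TEW,$$

where $C=W'^TGW$ is a standard Gaussian $2\times2$ matrix. The eigenvalues of $C+C^T$ differ by $2\sqrt2\,\chi$, where $\chi^2$ is chi-squared with two degrees of freedom.

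We have $\sigma^2\ge1/2$. The block of $H$ coupling the plane to its complement has norm at most $3\epsilon$, and the two diagonal blocks have spectra at distance at least $g_1/2$. So the twins differ by at least

$$2\nu\chi-\epsilon^2-2(3\epsilon)^2/(g_1/2)\ge2\nu\chi-73\ell^4\epsilon^2.$$

This is at least $\epsilon^{3/2}$ when $\chi\ge0.03\,\ell^{-3/2}$. Since $\Pr(\chi<t)\le t^2/2$, all twins are at least $\epsilon^{3/2}$ apart, except on a further event of probability less than $0.001$.

*The starting vector.* A coordinate of $q$ in an orthonormal eigenbasis of $H$ has modulus less than $t$ with probability at most $t\sqrt n$. Hence all these coordinates have modulus at least $\xi=0.05\,n^{-3/2}$, except with probability $0.05$.

The failure probabilities add up to less than $0.1$. From now on we exclude all four exceptional events.

*The interpolation set.* Let $Z$ contain one eigenvalue from each group $1\le i\le K$ and both eigenvalues from each group $K<i<\ell$. Then $|Z|=2\ell-2-K$. Let $z$ be either eigenvalue of group $0$. We claim that $\Lambda(Z,z)\le13$.

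For $1\le i<\ell$, put

$$D_i=\prod_{\substack{1\le j<\ell\\ j\ne i}}\Big|1-\frac{i^4}{j^4}\Big|,\qquad D_i'=\prod_{\substack{K<j<\ell\\ j\ne i}}\Big|1-\frac{i^4}{j^4}\Big|.$$

Euler's products for $\sin$ and $\sinh$ give

$$D_i\ge\prod_{j\ge1,\ j\ne i}\Big|1-\frac{i^4}{j^4}\Big|=\frac{\sinh\pi i}{4\pi i}.$$

To bound $D_i'$, first note that

$$\prod_{j>i}\Big(1-\frac{i^4}{j^4}\Big)\ge\prod_{j>i}\Big(1-\frac{i^2}{j^2}\Big)=\binom{2i}{i}^{-1}\ge4^{-i}.$$

For $j<i$ we have $i^4/j^4-1\ge4(i-j)/i$, and $\prod_{r\ge1}\min(1,4r/i)\ge e^{-i/4}$. Hence $D_i'\ge4^{-i}e^{-i/4}$. Since $\pi-\ln4-1/4>3/2$,

$$D_iD_i'\ge\frac{e^{3i/2}}{25.2\,i}.$$

Differences between eigenvalues in different groups agree with their unperturbed values to relative accuracy $12\epsilon\ell^4$. This increases each $|c_y|$ by a factor of at most $1.001$. If the twin of $y$ belongs to $Z$, it contributes a further factor of at most $\epsilon^{-3/2}$. Therefore

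$$\Lambda(Z,z)\le26\sum_{i\ge1}ie^{-3i/2}+52\,\ell\,\epsilon^{-3/2}\sum_{i>K}e^{-3i/2}\le9.7+\frac{15}{\sqrt\ell}\le13.$$

*The angle.* Let $x=p(H)q\ne0$ with $\deg p<|Z|$, and let $\rho$ be the larger value of $|p|$ on group $0$. Then $\|\widetilde\Pi_1x\|\le\rho$, whereas (2.6) gives $\|(I-\widetilde\Pi_1)x\|\ge\xi\rho/13$. Together with (2.5), this yields

$$\sin\angle(x,\mathcal X_1)\ge10^{-3}\ell^{-3/2}-8\epsilon\ell^4>\tau.$$

This proves (4.1), and so $N_{\rm LBD}\ge2\ell-1-K$. Corollary 3.3 now gives (4.2). ∎

For $\epsilon=10^{-4}\ell^{-6}$ we have $K=O(\log\ell)$, so the ratio $N_{\rm LBD}/N_{\rm SS}$ tends to two.

The effect is already substantial at the level of double precision. Take $\ell=100$, $\epsilon=10^{-16}$ and $\tau=2\cdot10^{-7}$. SSLBD needs at most $100$ steps. By Lemma 2.1(ii), LBD with independent $N(0,\nu^2I)$ errors needs at least $157$ steps with probability at least $0.9$. The interpolation set shows the cause: the delay comes from the splitting of the *unwanted* singular values.

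## 5. A lower bound for restarted bidiagonalization

Corollary 3.3 allows LBD twice as many basis vectors as SSLBD. We now show that restarting cannot efficiently make up for even a small shortfall.

A *restarted LBD method with basis size $b$* proceeds in cycles. Each cycle runs $b$ steps on $M=A+E$ from the current starting vector. It then selects a unit vector $y$ in the resulting subspace $\mathcal V_b$, and stores $y$, with an error, as the next starting vector. The selection is arbitrary and may use full knowledge of $A$ and $E$. A cycle *succeeds* if $\mathcal V_b$ contains a nonzero $x$ with $\sin\angle(x,\mathcal X_1)\le\tau$.

**Theorem 5.1.** *Let $0<\eta\le1$, let $\epsilon>0$ be sufficiently small in terms of $\eta$, and put $L=\ln(1/\epsilon)$. There is an integer $m$ with $L^2/200\le m\le L^2$ such that the following holds.*

*For every even $n$ with $2m\le n\le\epsilon^{-1/4}$, there is a skew-symmetric $A$ of order $n$, with $\|A\|=1$, that has these properties for $q=n^{-1/2}[1,\dots,1]^T$, $k=1$ and $\tau=\epsilon^{1/2}$:*

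(i) *$N_{\rm SS}\le m$ and $N_{\rm LBD}\le2m-1$.*

(ii) *There are a matrix $E$ with $\|E\|=\epsilon$ and a storage rule with errors at most $\epsilon$ for which every restarted LBD method with $b\le(2-\eta)m$ needs more than*

$$\epsilon^{-\eta/2000}\ge\exp(\eta\sqrt m/2000)$$

*cycles to succeed.*

We place about $L$ eigenvalues at each of many geometric scales and estimate a weighted average of $\ln|p|$. These two ideas come from Musco, Musco and Sidford [16], who treat a single polynomial on a union of intervals. Here a polynomial can annihilate eigenvalues exactly, and a new polynomial is available in each cycle. We therefore add a group of split eigenvalues that limits what any one cycle can achieve. We have not optimized the constants.

### 5.1. The construction

Put

$$K=\lceil L\rceil,\qquad J=\lceil KL/200\rceil,\qquad S=\lfloor\eta L/1300\rfloor,\qquad m=1+J+KS.$$

Let $R=e^{153}$ and $r_s=\epsilon^{1/8}R^{-s}$ for every integer $s$. For small $\epsilon$, the stated bounds on $m$ hold, and

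$$r_S\ge\epsilon^{1/4},\qquad 2(1+KS)\le\eta J,\qquad (2-\eta)m\le2J. \tag{5.1}$$

Let $A$ be block diagonal with blocks $\sigma\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The numbers $x=1-\sigma^2$ take the following $m$ values:

- the *target* $x=0$;
- the *far points* $x=\frac14+\frac{i}{4J}$, for $1\le i\le J$;
- the points $x=r_s(1+i/K)$, for $1\le i\le K$, which form *level $s$*, for $1\le s\le S$.

The smallest positive value $x_*$ is repeated until the order is $n$. All other values occur once. Distinct values are at least $\epsilon^{1/4}/K$ apart.

Let $E$ have the block $\left[\begin{smallmatrix}0&\epsilon\\0&0\end{smallmatrix}\right]$ at each far point and vanish elsewhere. Then $D=I-M^TM$ is diagonal. Its block at the target or at a level point is $xI_2$. Its block at a far point has two entries, namely $x$ and a number between $x-3\epsilon$ and $x-\epsilon$.

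Put $\omega=\epsilon^2$. A selected vector $y$ is stored as $\hat y/\|\hat y\|$, where $\hat y_i$ has the sign of $y_i$ (either sign if $y_i=0$) and

$$\max(|y_i|,\omega)\le|\hat y_i|\le|y_i|+\omega. \tag{5.2}$$

For example, one may round away from zero to a nonzero multiple of $\omega$. The storage error is at most $2\sqrt n\,\omega\le\epsilon$. Every starting vector has all its coordinates at least $\omega/2$ in modulus.

### 5.2. The progress made in one cycle

For each value $x$, fix one block with that value, and let $w_x(y)$ be the norm of the part of $y$ in that block. Define

$$\Phi(y)=\sum_{s=1}^S\frac{2^{s-S}}K\sum_{x\in\text{level }s}\ln\frac{w_x(y)}{w_0(y)}.$$

This quantity is invariant under scaling of $y$. Call a cycle *regular* if its selected vector satisfies $w_0(y)\ge\epsilon^{19/10}$.

In a regular cycle with starting vector $q$ and $b\le2J$, we can write

$$y=\kappa\,p(D)q,\qquad p(0)=1,\qquad \deg p<2J,\qquad |\kappa|\ge\epsilon^{19/10}.$$

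**Lemma 5.2.** *For small $\epsilon$, the polynomial of a regular cycle has at most $K/2$ zeros of modulus at most $\epsilon^{1/8}$, counted with multiplicity.*

*Proof.* At each of the $2J$ far entries $\lambda$ of $D$, the bound $\|y\|=1$ gives

$$|p(\lambda)|\le\frac{2}{|\kappa|\omega}\le\epsilon^{-4}.$$

Entries belonging to the $i$th and $i'$th far points are at least $|i-i'|/(8J)$ apart. The two entries of one far point are at least $\epsilon$ apart. For $\lambda$ belonging to the $i$th far point, it follows that

$$\prod_{\lambda'\ne\lambda}|\lambda-\lambda'|\ge\epsilon\left(\frac{(i-1)!\,(J-i)!}{(8J)^{J-1}}\right)^2\ge\epsilon(16e)^{-2J}.$$

Lagrange interpolation at these $2J$ points gives

$$\max_{|\zeta|=1}|p(\zeta)|\le2J\epsilon^{-5}(32e)^{2J}\le\epsilon^{-5}e^{10J}.$$

By Jensen's formula and $p(0)=1$, the number of zeros in question is at most

$$\frac{5L+10J}{L/8}=40+\frac{80J}L\le\frac K2.\qquad∎$$

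**Lemma 5.3.** *For small $\epsilon$, a regular cycle satisfies*

$$\Phi(\hat y)-\Phi(q)\ge-152J\,2^{-S}.$$

*Proof.* Let $t$ run over the moduli of the zeros of $p$, with multiplicity. For $x>0$,

$$|p(x)|\ge\prod_t|1-x/t|.$$

Say that $t$ *hits* a point $x$ of level $s$ if $|x-t|<r_s/(2K)$. Each $t$ hits at most one point, and it can do so only if $t\le\epsilon^{1/8}$. By Lemma 5.2, every level contains at least $K/2$ points that are not hit.

Let $\Delta_x$ be the change in $\ln(w_x/w_0)$ from $q$ to $\hat y$. Both ratios lie in $[\omega/2,2/\omega]$, so $\Delta_x\ge-5K$ for every $x$. By (5.2) and regularity, we also have

$$\Delta_x\ge\ln|p(x)|-2\epsilon^{1/10}.$$

Use the first bound at the points that are hit, and the second at the others. This gives

$$\Phi(\hat y)-\Phi(q)\ge\sum_t\sum_{s=1}^S2^{s-S}h_s(t)-4\epsilon^{1/10}, \tag{5.3}$$

where

$$h_s(t)=\frac1K\sum_{\substack{x\in\text{level }s\\ x\text{ not hit}}}\ln\Big|1-\frac xt\Big|-5\cdot\mathbf 1\{t\text{ hits a point of level }s\}.$$

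We need three estimates for $h_s(t)$.

(a) If $t\ge4r_s$, then $t$ hits no point of level $s$, and $x/t\le1/2$. Hence $h_s(t)\ge-4r_s/t$.

(b) Suppose that $t<4r_s$. On either side of $t$, the $i$th nearest point of level $s$ that is not hit lies at distance at least $ir_s/(2K)$. Hence

$$h_s(t)\ge\frac2K\sum_{i=1}^K\ln\frac i{8K}-5\ge-2(1+\ln8)-5\ge-12.$$

By (a), the bound $h_s(t)\ge-12$ therefore holds for every $t$.

(c) If $t\le r_s/R$, then $t$ hits no point of level $s$, and $h_s(t)\ge\frac12\ln(R-1)\ge76$.

Fix $t$, and let $s_0$ be the integer with $r_{s_0}\le t<r_{s_0-1}$. By (a) and (b), the levels $s\ge s_0-1$ contribute to the inner sum of (5.3) at least

$$-2^{s_0-S}\Big(6+12+4\sum_{i\ge1}(2/R)^i\Big)\ge-19\cdot2^{s_0-S}.$$

All levels $s\le s_0-2$ satisfy (c). There are now three cases.

- If $3\le s_0\le S+1$, level $s_0-2$ alone contributes at least $19\cdot2^{s_0-S}$, so the inner sum is nonnegative.
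- If $s_0\ge S+2$, every level satisfies (c), and the sum is again nonnegative.
- If $s_0\le2$, the sum is at least $-76\cdot2^{-S}$.

There are at most $2J-1$ zeros, and $4\epsilon^{1/10}\le76\cdot2^{-S}$. Substitution in (5.3) completes the proof. ∎

### 5.3. Proof of Theorem 5.1

(i) We have $a^2=2/n\ge2\epsilon^{1/4}$ and $g_1=x_*\ge\epsilon^{1/4}$. Thus (3.7) holds for small $\epsilon$.

Take any skew-symmetric perturbation of norm at most $\epsilon$, and let $H$ be the perturbed version of $A^TA$. Its spectrum consists of a largest double eigenvalue $z$, a cluster within $3\epsilon$ of $1-x_*$, and $m-2$ smaller double eigenvalues $\lambda_i$. The polynomial

$$p(t)=\frac{t-(1-x_*)}{z-(1-x_*)}\prod_{i=1}^{m-2}\frac{t-\lambda_i}{z-\lambda_i}$$

has degree $m-1$ and satisfies $p(z)=1$. The cluster lies between $z$ and every $\lambda_i$. Hence, on the cluster,

$$|p|\le\frac{3\epsilon}{x_*-3\epsilon}\le4\epsilon^{3/4}.$$

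By (2.5), $\|\widetilde\Pi_1q\|\ge\epsilon^{1/8}$ and

$$\sin\angle(p(H)q,\mathcal X_1)\le4\epsilon^{5/8}+4\epsilon^{3/4}\le\tau.$$

So $N_{\rm SS}\le m$, and Corollary 3.3 gives $N_{\rm LBD}\le2m-1$.

(ii) By (5.1), $b\le2J$. Suppose that cycle $T$ succeeds. We may assume that its selected vector $y$ satisfies $\sin\angle(y,\mathcal X_1)\le\tau$, so that this cycle is regular. Put $W=\sum_{s=1}^S2^{s-S}\ge1$. At the end of cycle $T$, every ratio $w_x(\hat y)/w_0(\hat y)$ with $x\ne0$ is at most $2\epsilon^{1/2}$. Hence

$$\Phi\le-W(L/2-\ln2).$$

Initially $\Phi=0$. After an irregular cycle, (5.2) gives $w_x(\hat y)/w_0(\hat y)\ge\epsilon^{1/10}/2$, and so

$$\Phi\ge-W(L/10+\ln2).$$

Consider the regular cycles after the last irregular one, or all cycles if none is irregular. Together they decrease $\Phi$ by at least $2L/5-2\ln2\ge L/3$. Lemma 5.3 yields

$$T\ge\frac{2^SL}{456J}\ge\frac{2^S}{3L}\ge\frac{\epsilon^{-\eta\ln2/1300}}{6L}>\epsilon^{-\eta/2000}$$

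for sufficiently small $\epsilon$. Finally, $L\ge\sqrt m$. ∎

**Remark 3.** For $k=1$, the implicit restart used in [10, Section 5] selects a vector proportional to $\prod_{i=1}^{b-1}(M^TM-\mu_i^2I)q$, where the $\mu_i$ are the shifts. This vector lies in $\mathcal V_b$. The restart retains

$$q_1,\qquad \beta_1p_1=Mq_1,\qquad \gamma_1q_2=M^Tp_1-\beta_1q_1.$$

All singular values of $M$ are at least $1/\sqrt2$, so our storage error changes these three vectors by $O(\epsilon)$. In this sense Theorem 5.1 covers that restart, with arbitrary shifts.

## 6. Conclusions

We have determined the largest saving that biorthogonalization can achieve in the backward error model of Section 2. Without restarts, and for tolerances satisfying (3.7), it saves less than half of the steps on every skew-symmetric matrix of even order. An explicit family with random errors attains this limit up to an additive logarithmic term. With single-vector restarts and worst-case errors, the saving can be superpolynomial in the basis size, and the transition occurs when LBD is given twice the basis size of SSLBD.

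Our results assume full reorthogonalization and do not describe a particular floating-point implementation. We have not shown that Theorem 5.1 holds for random errors, or for restarts that retain several Ritz vectors. Both questions remain open.

## References

[1] J. L. Barlow, *Reorthogonalization for the Golub–Kahan–Lanczos bidiagonal reduction*, Numer. Math., 124 (2013), pp. 237–278.

[2] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[3] E. Carson, J. Liesen, and Z. Strakoš, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953.

[4] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

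[6] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[7] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[8] A. Greenbaum and Z. Strakoš, *Predicting the behavior of finite precision Lanczos and conjugate gradient computations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 121–137.

[9] J. Huang, *A generalized skew-symmetric Lanczos bidiagonalization method for computing several extreme eigenpairs of a large skew-symmetric/symmetric positive definite matrix pair*, arXiv:2408.14212.

[10] J. Huang and Z. Jia, *A skew-symmetric Lanczos bidiagonalization method for computing several largest eigenpairs of a large skew-symmetric matrix*, arXiv:2212.07574.

[11] Z. Jia and D. Niu, *An implicitly restarted refined bidiagonalization Lanczos method for computing a partial singular value decomposition*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 246–265.

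[12] A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 306–321.

[13] C.-K. Li and R.-C. Li, *A note on eigenvalues of perturbed Hermitian matrices*, Linear Algebra Appl., 395 (2005), pp. 183–190.

[14] H. Li, G. Tan, and T. Zhao, *Backward error analysis of the Lanczos bidiagonalization with reorthogonalization*, arXiv:2210.10297.

[15] V. Mehrmann and D. Watkins, *Structure-preserving methods for computing eigenpairs of large sparse skew-Hamiltonian/Hamiltonian pencils*, SIAM J. Sci. Comput., 22 (2001), pp. 1905–1925.

[16] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. SODA, 2018; arXiv:1708.07788.

[17] J. W. Silverstein, *The smallest eigenvalue of a large dimensional Wishart matrix*, Ann. Probab., 13 (1985), pp. 1364–1368.

[18] A. van der Sluis and H. A. van der Vorst, *The convergence behavior of Ritz values in the presence of close eigenvalues*, Linear Algebra Appl., 88/89 (1987), pp. 651–694.

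[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
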